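# Relative Frequencies of Simulated Annealing with Local Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing on a finite graph when each vertex is cooled according to the number of visits it has received, instead of the iteration number. Suppose first that the transition probabilities decay as powers of this local clock, with no exponent equal to 1. We find the almost sure rate of every relative frequency, and its leading constant when the transition probabilities have leading constants. If the graph is strongly connected and all exponents are below 1, no local minimum traps the process, however deep. The function being minimized changes, however, and the Metropolis rule can converge to a wrong vertex.

We then consider arbitrary acceptance rules that depend on the cost increment and the local clock. We characterize those whose relative frequencies find the minimizer on every finite connected undirected graph, for all costs and proposal probabilities. For rules that reject only uphill moves, the condition is an asymptotic form of Abel's functional equation. Some of these rules converge at a power rate on every landscape, and some spend an arbitrarily slowly growing time away from the minimizers. Neither is possible for the Metropolis rule with a nonincreasing deterministic cooling schedule. One application is a stochastic ruler algorithm with no cooling constant.

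*Key words:* simulated annealing; relative frequency; local clock; self-interacting walk; Abel equation

*MSC2020 subject classification:* Primary: 60F15, 90C15; secondary: 60J20, 39B12

## 1. Introduction

Simulated annealing minimizes a function $l$ on a graph by a random search in which uphill moves become less likely as time passes. In its classical form, a move that raises $l$ by $\Delta$ is accepted at iteration $n$ with probability $n^{-\Delta/d}$. Hajek [12] proved that, on weakly reversible graphs, the search converges in probability to the global minimizers exactly when $d$ is at least the depth of the deepest nonglobal local minimum. Related results are due to Connors and Kumar [6] and Tsitsiklis [18]. The depth is usually unknown, and taking $d$ too large slows the convergence.

Hannig, Chong, and Kulkarni [13] examined this tradeoff along sample paths. Their *generalized simulated annealing* has transition probabilities $g_c(u,v)n^{-g_r(u,v)}$, and they also apply it to the stochastic ruler [20] and stochastic comparison [11] algorithms. Under a depth condition, they show that the relative frequencies of the nonoptimal vertices vanish as explicit powers of $n$. Other results on occupation times of such chains appear in Miclo [15], Bouguet and Cloez [4], and Benaïm, Bravo, and Faure [1]. Choi [5] lowers the critical constant by modifying the generator. In all of this work the cooling follows one clock, common to all vertices.

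The rates in [13] show that the process gains experience at very different speeds at different vertices. Yet a vertex seen ten times is as cold as one seen a million times. This suggests feeding the relative frequencies back into the algorithm. *What happens if $n$ is replaced by the number of visits to the current vertex, and which acceptance rules then find the minimizer?*

We answer the first part for all exponents $g_r\neq1$, with no assumption of reversibility, depth, or distinct values (Theorem 2.1). The depth condition is replaced by a condition on single edges. The process selects the vertices that classical annealing would select if the edge costs were $-\log(1-g_r)$ instead of $g_r$.

We answer the second part for all rules that depend on the increment and the clock, on undirected graphs (Theorem 2.2). Here is an example. At the $k$th visit to a vertex, accept an increase $\Delta>0$ with probability
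$$k^{\,e^{-\Delta/T}-1}.$$
For every $T>0$ and every finite connected undirected graph, the number of visits to $v$ by time $n$ is a.s. asymptotic to
$$C_v\,n^{\exp(-(l(v)-\min l)/T)}.$$
Thus the Gibbs weights appear in the exponent, and there is no critical temperature.

Several ingredients have antecedents. Local clocks are standard in asynchronous stochastic approximation (Borkar [3]) and in exploration rules for reinforcement learning (Singh et al. [17]). Wang and Landau [19] use visit counts to flatten a histogram. Kaiser, Levine, and Sava-Huss [14] study walks whose exits from each vertex form an ergodic Markov chain. Our cut equations are a multiplicative version of the order balance equations of [6], and they are solved by a max-algebra tree formula (see [2]). Schuur [16] classifies acceptance criteria for ordinary annealing. The construction in Lemma 4.3 adapts the idea of Hölder's theorem on Archimedean ordered groups. To our knowledge, the asymptotics and the classification given here are new.

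We state the main results in §2, apply them to the three algorithms of [13] in §3, and prove them in §4. Section 5 discusses their limits.

**Some notation and terminology.** We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. Let $[t]_+=\max\{t,0\}$. For a process $\boldsymbol X=\{X_1,X_2,\dots\}$ on a finite set $\mathcal V$, put
$$N_n(v)=\sum_{i=1}^n I(X_i=v),\qquad \mathcal F_n(\boldsymbol X=v)=N_n(v)/n .$$
Given stochastic matrices $p_1,p_2,\dots$ on $\mathcal V$, we say that $\boldsymbol X$ has *local clocks* if
$$P(X_{n+1}=v\mid X_1,\dots,X_n)=p_k(u,v),\qquad\text{where } u=X_n,\ k=N_n(u).$$
The starting point is arbitrary. In general such a process is not Markov.

**Crossing numbers.** Let $J_n(u,v)$ be the number of $i\le n$ with $X_i=u$ and $X_{i+1}=v$. Let $J_n(S,S')$ be its sum over $u\in S$ and $v\in S'$. Entrances to a set alternate with exits, so
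$$|J_n(S,\mathcal V\setminus S)-J_n(\mathcal V\setminus S,S)|\le1. \tag{1}$$
The following lemma turns (1) into a system of equations for the visit counts.

**Lemma 1.1.** *Let $\boldsymbol X$ have local clocks, and put $\Lambda_k(u,v)=\sum_{j\le k}p_j(u,v)$. A.s., the following hold for all $u\ne v$. If $\Lambda_\infty(u,v)<\infty$, then $J_n(u,v)$ is bounded. If $\Lambda_\infty(u,v)=\infty$ and $u$ is visited infinitely often, then $J_n(u,v)\sim\Lambda_{N_n(u)}(u,v)$; in particular, $v$ is visited infinitely often.*

*Proof.* We use the stack construction of Diaconis and Fulton [7]. Take independent variables $\xi_k(u)$ with laws $p_k(u,\cdot)$, and move to $\xi_k(u)$ after the $k$th visit to $u$. This produces a process with the law of $\boldsymbol X$, and
$$J_n(u,v)=\sum_{k\le N_n(u)}I(\xi_k(u)=v).$$
The first assertion is the Borel–Cantelli lemma. For the second, recall that if $B_k$ are independent events with $\sum P(B_k)=\infty$, then $\sum_{j\le k}I_{B_j}\sim\sum_{j\le k}P(B_j)$ a.s. [8, §2.3]. □

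We will use (1) together with a simple observation. If $\psi$ is a real function on a finite set $V$, then
$$\min_S\psi\le\max_{V\setminus S}\psi+\eta\ \text{ for all }\emptyset\ne S\subsetneq V\quad\Longrightarrow\quad \max\psi-\min\psi\le|V|\eta . \tag{2}$$
To see this, list $V$ in decreasing order of $\psi$ and let $S$ run through the initial segments.

## 2. Annealing with local clocks

Let $(\mathcal V,\mathcal E)$ be a finite directed graph without loops, and assign $g_r(u,v)\ge0$ to each edge. Consider a process with local clocks such that, for $u\ne v$,
$$p_k(u,v)\asymp k^{-g_r(u,v)}\ \text{ if } uv\in\mathcal E,\qquad p_k(u,v)=0\ \text{ otherwise.} \tag{3}$$

**Definition 2.1.** An edge is *open* if $g_r(u,v)<1$, and we then write $\theta(u,v)=1-g_r(u,v)$. A *basin* is a nonempty set of vertices that is strongly connected by open edges and has no open edge leaving it.

Fix a basin $\mathcal B$. For $v\in\mathcal B$, let $w(v)$ be the maximum of $\prod\theta(e)$ over the spanning trees of $\mathcal B$ whose edges $e$ are open and directed toward $v$. An empty product is 1. Define
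$$x_v=\frac{w(v)}{\max_{u\in\mathcal B}w(u)},\qquad \mathcal B^*=\{v\in\mathcal B: x_v=1\}.$$
For $\emptyset\ne S\subsetneq\mathcal B$, let
$$s(S)=\max\{x_u\theta(u,v): uv\text{ open},\ u\in S,\ v\in\mathcal B\setminus S\}.$$
Lemma 4.1 shows that $x$ is the only positive vector with maximum 1 for which
$$s(S)=s(\mathcal B\setminus S)\quad\text{for all }\emptyset\ne S\subsetneq\mathcal B. \tag{4}$$

When $p_k(u,v)\sim g_c(u,v)k^{-g_r(u,v)}$ on the open edges, we also define, for a positive vector $y$,
$$Q(S,y)=\sum\frac{g_c(u,v)}{\theta(u,v)}\,y_u^{\theta(u,v)},$$
where the sum is over the edges that attain the maximum in $s(S)$.

**Theorem 2.1.** *Assume (3), and assume that no edge has $g_r=1$. Then, a.s., the set of vertices visited infinitely often is a basin. Let $\Omega_{\mathcal B}$ be the event that this basin is $\mathcal B$.*

*(a) A.s. on $\Omega_{\mathcal B}$, we have $\mathcal F_n(\boldsymbol X=v)\asymp n^{x_v-1}$ for all $v\in\mathcal B$.*

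*(b) Suppose that $p_k(u,v)\sim g_c(u,v)k^{-g_r(u,v)}$ on the open edges. Then the system*
$$Q(S,y)=Q(\mathcal B\setminus S,y)\ \ (\emptyset\ne S\subsetneq\mathcal B),\qquad\sum_{v\in\mathcal B^*}y_v=1 \tag{5}$$
*has exactly one positive solution $(C_v)$. A.s. on $\Omega_{\mathcal B}$, we have $\mathcal F_n(\boldsymbol X=v)\sim C_vn^{x_v-1}$ for all $v\in\mathcal B$.*

*(c) $P(\Omega_{\mathcal B}\cap\{X_n\notin\mathcal B^*\})\to0$.*

In particular, if the graph is strongly connected and every edge is open, then $\mathcal B=\mathcal V$, and every vertex is visited at a power rate. The function $-\log x_v$ is the Freidlin–Wentzell quasipotential for the edge costs $-\log(1-g_r)$.

**Remark 2.1.** The theorem explains why no depth condition is needed. At time $n$, an open edge $uv$ of $\mathcal B$ has transition probability of order $n^{-x_ug_r(u,v)}$. Put $f=1-x$. In the terminology of [13], this edge has height
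$$f(u)+x_ug_r(u,v)=1-x_u\theta(u,v)<1.$$
Hence the clocks adjust themselves until the height normalization of [13] holds.

We now ask which rules minimize a given function. A *landscape* consists of a finite connected undirected graph, a function $l$ on its vertices, and proposal probabilities $R(u,v)$. These are positive exactly for adjacent pairs, and their row sums are at most 1. An *acceptance rule* is any function $a:\mathbb R\times\mathbb N\to[0,1]$. On each landscape it defines a process with local clocks by
$$p_k(u,v)=R(u,v)\,a\big(l(v)-l(u),k\big),\qquad u\ne v .$$
Write $A_\Delta(k)=\sum_{j\le k}a(\Delta,j)$.

**Definition 2.2.** A rule is *universal* if $\mathcal F_n(\boldsymbol X=v_{\min})\to1$ a.s. on every landscape with a unique minimizer $v_{\min}$, from every starting point.

**Definition 2.3.** A *gauge* is an increasing function $\Phi$, defined for all large $t$, with $\Phi(t)\to\infty$ and $\Phi(2t)-\Phi(t)\to0$. A rule is *balanced by* $\Phi$ if $A_\Delta(\infty)=\infty$ for all $\Delta$ and the following holds. For all $\Delta\in\mathbb R$, $c>0$, and $\eta>0$, whenever $k$ and $k'$ are both sufficiently large,
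$$A_\Delta(k)\le c\,A_{-\Delta}(k')\quad\Longrightarrow\quad\Phi(k)-\Phi(k')\le\Delta+\eta. \tag{6}$$

Every gauge satisfies $\Phi(ct)-\Phi(t)\to0$ for all $c>0$. The next theorem assumes no monotonicity, continuity, or measurability of the rule.

**Theorem 2.2.** *For an acceptance rule, the following are equivalent.*

*(i) The rule is universal.*

*(ii) The requirement of Definition 2.2 holds whenever the graph is a path.*

*(iii) The rule is balanced by some gauge.*

*If the rule is balanced by $\Phi$, then on every landscape, with ties allowed,*
$$\Phi(n)-\Phi(N_n(v))\to l(v)-\min l\quad\text{a.s., for every } v. \tag{7}$$
*A rule with $a(\Delta,k)=1$ for $\Delta\le0$ is balanced by $\Phi$ if and only if, for every $\Delta>0$,*
$$A_\Delta(k)\to\infty\quad\text{and}\quad\Phi(A_\Delta(k))=\Phi(k)-\Delta+o(1). \tag{8}$$

Condition (8) is an asymptotic Abel equation, with one solution $\Phi$ shared by all the maps $A_\Delta$. By (7), a rule that always finds the best vertex necessarily records the whole function $l-\min l$ in its visit counts.

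The first corollary identifies the universal power rules. Their exponents must satisfy detailed balance at a fixed temperature.

**Corollary 2.1.** *Suppose that $a(\Delta,k)\asymp k^{\alpha(\Delta)-1}$ for each $\Delta$, where $0<\alpha(\Delta)\le1$. The rule is universal if and only if there is $T\in(0,\infty)$ such that*
$$\alpha(\Delta)/\alpha(-\Delta)=e^{-\Delta/T}\quad\text{for all }\Delta .$$
*In that case, on every landscape, $N_n(v)\asymp n^{\exp(-(l(v)-\min l)/T)}$ a.s.*

The second shows that there is no fastest rate.

**Corollary 2.2.** *Let $\omega(n)\to\infty$. There is a universal rule, equal to 1 for $\Delta\le0$ and nonincreasing in both arguments, such that on every landscape*
$$\#\{i\le n: l(X_i)>\min l\}=o(\omega(n))\quad\text{a.s.}$$
*No universal rule keeps this count bounded on a landscape with nonconstant $l$.*

**Remark 2.2.** The Metropolis rule with a deterministic nonincreasing schedule $T_n$ cannot give even a power rate if it has the property in Definition 2.2. That property forces $\sum_ne^{-D/T_n}=\infty$ for every $D>0$, since otherwise a local minimum of depth $D$ can trap the chain.

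Take a landscape with a unique minimizer and at least two vertices, and let $\Delta$ be the increment along an edge leaving $v_{\min}$. Given the past, the probability that $X_n\neq v_{\min}$ or $X_{n+1}\ne v_{\min}$ is at least $ce^{-\Delta/T_n}$. By Lévy's conditional Borel–Cantelli lemma and monotonicity, a.s.,
$$n-N_n(v_{\min})\ge c'ne^{-\Delta/T_n}\quad\text{eventually.}$$
A bound $O(n^{1-\gamma})$ with $\gamma>0$ would therefore give $e^{-\Delta/T_n}=O(n^{-\gamma})$. The series above would then converge for $D=2\Delta/\gamma$, a contradiction.

## 3. Applications

Power rules are easy to implement. Suppose that a random test succeeds with probability $\alpha$. At the $k$th visit to a vertex, draw $M$ from the Poisson distribution with mean $\log k$, and accept the proposed move if $M$ independent tests all succeed. The acceptance probability is
$$E\alpha^M=k^{\alpha-1}. \tag{9}$$
We call this *Poisson testing*. It does not require knowledge of $\alpha$.

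### 3.1. Simulated annealing

The obvious transcription of the Metropolis rule is $a(\Delta,k)=k^{-[\Delta]_+/d}$. It can fail where the classical algorithm succeeds, and slower cooling can turn success into failure.

**Proposition 3.1.** *Let $0<d_1<\dots<d_m$. There is a landscape on a path, with a unique minimizer, such that the following holds for every $d\ge d_1/2$ different from the $d_j$. Classical annealing with constant $d$ converges to $v_{\min}$ in probability. With the local rule $k^{-[\Delta]_+/d}$, the relative frequency of $v_{\min}$ tends a.s. to 1 if an even number of the $d_j$ exceed $d$, and to 0 otherwise.*

*Proof.* Choose distinct positive numbers $\beta_0,\dots,\beta_m$ with sum less than $d_1/2$. For small $\varepsilon>0$,
$$\prod_{i=0}^m(d-\beta_i)+\varepsilon\prod_{j=1}^m(d-d_j)=\prod_{i=0}^m(d-\beta_i')$$
as polynomials in $d$, with positive roots $\beta_i'$. Comparing coefficients gives $\sum\beta_i'=\sum\beta_i-\varepsilon$.

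Let $l$ rise from one end $v_{\min}$ of a path by the steps $\beta_i$, and then fall to the other end $v'$ by the steps $\beta_i'$. Then $l(v')=l(v_{\min})+\varepsilon$. The depth of $v'$ is less than $d$, so Hajek's theorem gives the first assertion.

For the local rule, every edge is open. By (4), a step of size $\beta$ upward multiplies $x$ by $1-\beta/d$. Hence $x$ is largest at an end of the path, and
$$\frac{x_{v_{\min}}}{x_{v'}}=\frac{\prod(d-\beta_i')}{\prod(d-\beta_i)} .$$
This exceeds 1 if $\prod(d-d_j)>0$, and is less than 1 if $\prod(d-d_j)<0$. Now apply Theorem 2.1. □

The remedy is to apply Poisson testing to the Metropolis test at a *fixed* temperature. This works on directed graphs as well. Let $h(u,v)$ be the minimum, over paths from $u$ to $v$, of the largest value of $l$ on the path. Hajek's weak reversibility is the condition $h(u,v)=h(v,u)$.

**Theorem 3.1.** *Consider a finite, strongly connected, weakly reversible graph, with positive proposal probabilities on its edges. Fix $T>0$, and use the rule $a(\Delta,k)=k^{\exp(-[\Delta]_+/T)-1}$. Then $X_n$ converges in probability to the set of global minimizers. Moreover, with deterministic constants $C_v>0$,*
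$$\mathcal F_n(\boldsymbol X=v)\sim C_v\,n^{\exp(-(l(v)-\min l)/T)-1}\quad\text{a.s., for every } v .$$

*Proof.* Every edge is open. For $x_u=e^{-(l(u)-\min l)/T}$,
$$x_u\theta(u,v)=\exp\big(-(\max\{l(u),l(v)\}-\min l)/T\big).$$
If an edge $uv$ leaves $S$, then some path from $v$ to $u$ stays at or below the level $\max\{l(u),l(v)\}$, and this path enters $S$. Thus $s(S)\le s(\mathcal V\setminus S)$, and (4) follows by symmetry. Apply Theorem 2.1. □

### 3.2. Stochastic ruler algorithm

Yan and Mukai [20] observe only samples of random variables $H(v)$ with means $l(v)$. A test of a candidate $v$ compares a fresh sample with an independent uniform variable $\Theta$. It succeeds with probability $q(v)=P(H(v)\le\Theta)$. They reduce the minimization of $l$ to the maximization of $q$, and use about $(\log n)/d$ tests at iteration $n$. The constant $d$ must be large enough for the landscape [13, §3.2]. With a local clock it can be dispensed with.

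**Theorem 3.2.** *Run the stochastic ruler algorithm with Poisson testing on a finite connected undirected graph, and assume that $q>0$. Then $X_n$ converges in probability to the set of maximizers of $q$. Moreover, with deterministic constants $C_v>0$,*
$$\mathcal F_n(\boldsymbol X=v)\sim C_v\,n^{\,q(v)/\max q-1}\quad\text{a.s., for every } v .$$

*Proof.* By (9), $\theta(u,v)=q(v)$. For $x=q/\max q$, the product $x_u\theta(u,v)$ is symmetric in $u$ and $v$. Hence (4) holds, and Theorem 2.1 applies. □

### 3.3. Stochastic comparison algorithm

In the algorithm of Gong, Ho, and Zhai [11], a test of the move from $u$ to $v$ succeeds if $H(v)<H(u)$. Suppose that each sample is $l(v)$ plus independent noise whose law does not depend on $v$. Let $F$ be the distribution function of the difference of two noise variables, and assume that $F$ is continuous and strictly increasing on $\mathbb R$. Poisson testing gives $\theta(u,v)=F(l(u)-l(v))$.

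**Theorem 3.3.** *Under these assumptions, the stochastic comparison algorithm with Poisson testing satisfies $\mathcal F_n(\boldsymbol X=v_{\min})\to1$ a.s. on every complete graph with a unique minimizer. It is universal if and only if $F(t)=1/(1+e^{-t/T})$ for some $T>0$.*

*Proof.* On a complete graph, take $S=\{v_{\min}\}$ in (4). Since $F(0)=1/2$,
$$\tfrac12x_{v_{\min}}>s(S)=s(\mathcal V\setminus S)>\tfrac12\max_{u\ne v_{\min}}x_u .$$
Thus $\mathcal B^*=\{v_{\min}\}$. The second assertion follows from Corollary 2.1 with $\alpha(\Delta)=F(-\Delta)=1-F(\Delta)$. □

## 4. Proofs

We begin with three lemmas. The first concerns the exponents $x_v$. The other two extract a gauge from a rule that works on paths.

**Lemma 4.1.** *The vector $x$ satisfies (4), and it is the only positive vector with maximum 1 that does so.*

*Proof.* Consider the irreducible continuous-time chain on $\mathcal B$ with rate $\theta(u,v)^m$ along each open edge. By the Markov chain tree theorem [10, Chapter 6, §3], it has the invariant measure
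$$w_m(v)=\sum\prod\theta(e)^m ,$$
where the sum is over the spanning trees directed toward $v$. The stationary flow from $S$ to $\mathcal B\setminus S$ equals the flow in the opposite direction. Taking $m$th roots in this identity and letting $m\to\infty$ gives (4).

Let $x'$ be another positive solution with maximum 1, with cut values $s'$. Let $S$ be the set on which $x'/x$ attains its maximum $\tau$. If $S\ne\mathcal B$, then $s'(S)=\tau s(S)$ and $s'(\mathcal B\setminus S)<\tau s(\mathcal B\setminus S)$, contradicting (4). Hence $x'=\tau x$, and $\tau=1$. □

Suppose now that a rule satisfies condition (ii) of Theorem 2.2. Then
$$A_\Delta(\infty)=\infty\quad\text{for every }\Delta\in\mathbb R. \tag{10}$$
Indeed, take a path of three vertices with values $0,\ \Delta,\ -|\Delta|-1$ and proposal probabilities $1/2$. Started at the first vertex, the process never moves with probability $\prod_k(1-a(\Delta,k)/2)$. This is positive if (10) fails.

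It is convenient to interpolate $A_\Delta$ by
$$\bar A_\Delta(t)=\int_0^t\big(a(\Delta,\lceil z\rceil)+e^{-z}\big)\,dz .$$
By (10), this is an increasing homeomorphism of $[0,\infty)$. It differs from $A_\Delta(k)$ by at most 2 on $[k,k+1]$. For $c>0$, define
$$G_{\Delta,c}(t)=\bar A_{-\Delta}^{-1}\big(c\,\bar A_\Delta(t)\big).$$
This is also an increasing homeomorphism, and its inverse is $G_{-\Delta,1/c}$.

**Lemma 4.2.** *Assume (ii). If $\Delta_1+\dots+\Delta_i>0$ for $i=1,\dots,m$, then for all $c_1,\dots,c_m>0$,*
$$G_{\Delta_m,c_m}\circ\dots\circ G_{\Delta_1,c_1}(t)=o(t)\quad\text{as } t\to\infty .$$

*Proof.* Take a path $v_0,\dots,v_m$ with $l(v_i)=\Delta_1+\dots+\Delta_i$. Its unique minimizer is $v_0$. Set $R(v_i,v_{i-1})=r$ and $R(v_{i-1},v_i)=2c_ir$, with $r$ small enough that the row sums are at most 1.

By (10) and Lemma 1.1, every vertex is visited infinitely often. Applying (1) to $S=\{v_0,\dots,v_{i-1}\}$ gives, a.s.,
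$$\bar A_{-\Delta_i}(N_n(v_i))\sim2c_i\,\bar A_{\Delta_i}(N_n(v_{i-1})+1).$$
Therefore $N_n(v_i)\ge G_{\Delta_i,c_i}(N_n(v_{i-1})+1)$ eventually. If $G$ denotes the composition in the statement, we obtain
$$G(N_n(v_0)+1)\le N_n(v_m)=o(N_n(v_0)),$$
where the last equality uses (ii). The count $N_n(v_0)$ takes every positive integer value, so $G(k+1)=o(k)$. Since $G$ is increasing, $G(t)=o(t)$. □

**Lemma 4.3.** *Assume (ii), and put $D_r=G_{1/r,1}$ for $r=1,2,\dots$. There is a gauge $\Phi$ such that*
$$\Phi(t)-\Phi(D_r(t))\to1/r\quad\text{for every } r. \tag{11}$$

*Proof.* Call a composition $W=D_{r_1}\circ\dots\circ D_{r_j}$ a *word*, with length $j$ and weight $|W|=\sum_i1/r_i$. The identity is the word of weight 0. If $|W|>|W'|$, then Lemma 4.2 applies to $(W')^{-1}\circ W$. Hence $W(t)<W'(t)$ for all large $t$.

We can therefore choose $b_m>0$ such that the following hold for all $t\ge b_m$:

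- $D_m(t)\le t/2$;
- $W(t)<W'(t)$ whenever $W$ and $W'$ are words of length at most $2m$ in $D_1,\dots,D_m$ with $|W|>|W'|$.

We construct points $t_0<t_1<\cdots$ in stages, starting with $t_0=b_1$ and $\Phi(t_0)=0$. Each step of stage $m$ sets
$$t_{i+1}=D_m^{-1}(t_i),\qquad\Phi(t_{i+1})=\Phi(t_i)+1/m .$$
The stage ends once it has lasted at least $3m$ steps and the current point is at least $b_{m+1}$. Every step at least doubles the current point, so every stage ends. Extend $\Phi$ by linear interpolation. Each stage increases $\Phi$ by at least 3, so $\Phi(t)\to\infty$.

Fix $r$, and let $t_i$ be produced in a stage $m\ge\max\{r,3\}$. Then $t_i\ge b_m$, and the last $2m$ steps up to $t_i$ belong to stages $m-1$ and $m$. Thus, for $0\le j\le2m$, we have $t_{i-j}=W_j(t_i)$, where $W_j$ is a word of length $j$ in $D_{m-1}$ and $D_m$, and
$$|W_j|=\Phi(t_i)-\Phi(t_{i-j}).$$
These weights rise from 0 to at least 2, in increments of at most $1/(m-1)$.

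Let $j$ be the last index with $|W_j|<1/r$, and let $j'$ be the first with $|W_{j'}|>1/r$. The choice of $b_m$ gives $t_{i-j'}<D_r(t_i)<t_{i-j}$. Hence
$$|\Phi(t_i)-\Phi(D_r(t_i))-1/r|\le1/(m-1).$$
This proves (11) along the points $t_i$. It extends to all $t$ because $\Phi$ and $D_r$ are increasing and $\Phi(t_{i+1})-\Phi(t_i)\to0$.

Finally, $D_r(2t)\le t$ for large $t$. By (11), $\limsup[\Phi(2t)-\Phi(t)]\le1/r$ for every $r$. Thus $\Phi$ is a gauge. □

**Proof of Theorem 2.1.** By Lemma 1.1, the set of vertices visited infinitely often has no open edge leaving it. Edges that are not open have $g_r>1$, so they are used only finitely often. The set is therefore strongly connected by open edges, and it is a basin.

The remaining assertions are immediate if $\mathcal B$ is a single vertex, so assume otherwise. On $\Omega_{\mathcal B}$, (1) gives
$$J_n(S,\mathcal B\setminus S)=J_n(\mathcal B\setminus S,S)+O(1), \tag{12}$$
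and only open edges make unbounded contributions.

*Part (a).* Put $z_n(u)=N_n(u)^{1/x_u}$ for $u\in\mathcal B$. For an open edge $uv$ of $\mathcal B$, Lemma 1.1 gives
$$J_n(u,v)\asymp N_n(u)^{\theta(u,v)}=z_n(u)^{x_u\theta(u,v)} .$$
Eventually $z_n\ge1$. Hence (12) and (4) imply, for a finite random $K$ and all large $n$,
$$\big(\min_Sz_n\big)^{s(S)}\le K\big(\max_{\mathcal B\setminus S}z_n\big)^{s(S)}\quad\text{for all }\emptyset\neq S\subsetneq\mathcal B .$$
Since $s(S)>0$, we can apply (2) to $\log z_n$. It shows that $\max z_n/\min z_n$ is bounded.

For $u\in\mathcal B^*$, we have $z_n(u)=N_n(u)\le n$. Also, $\max z_n\ge\max_{\mathcal B}N_n\ge(n-O(1))/|\mathcal B|$. Therefore $z_n(u)\asymp n$ for every $u\in\mathcal B$, which is (a).

*Part (b).* By (a), the vectors $y_n(u)=N_n(u)n^{-x_u}$ eventually lie in a compact subset of $(0,\infty)^{\mathcal B}$. On each open edge of $\mathcal B$,
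$$J_n(u,v)\sim\frac{g_c(u,v)}{\theta(u,v)}\,y_n(u)^{\theta(u,v)}\,n^{x_u\theta(u,v)} .$$
Divide (12) by $n^{s(S)}$, and divide $\sum_{\mathcal B}N_n(u)=n-O(1)$ by $n$. It follows that every limit point of $y_n$ solves (5).

This also proves that a positive solution exists. Indeed, we may replace all moves along edges that are not open by holding, and start in $\mathcal B$. Then $\Omega_{\mathcal B}$ is certain, and (5) is unchanged.

For uniqueness, let $y$ and $y'$ be positive solutions. Let $S$ be the set on which $(y_u/y_u')^{1/x_u}$ attains its maximum $\tau$. If $S\ne\mathcal B$, then by (4),
$$Q(S,y)=\tau^{s(S)}Q(S,y'),\qquad Q(\mathcal B\setminus S,y)<\tau^{s(S)}Q(\mathcal B\setminus S,y').$$
This contradicts (5). Hence $y_u=\tau^{x_u}y'_u$ for all $u$, and the normalization gives $\tau=1$. So $y_n$ converges to the unique solution.

*Part (c).* If $\mathcal B^*=\mathcal B$, the assertion is immediate. Otherwise, put $x^*=\max_{\mathcal B\setminus\mathcal B^*}x<1$. Fix $K>1$, take $n$ large, and let $m_0=\lceil n/2\rceil$. Let $\zeta$ be the first time $i\ge m_0$ at which one of the following occurs:

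- $X_i\notin\mathcal B$;
- $N_i(u)\notin[n^{x_u}/K,\ Kn^{x_u}]$ for some $u\in\mathcal B$;
- $i>m_0$, and the step into $X_i$ used an edge that is not open;
- $i=n+1$.

By (a), $\limsup_nP(\Omega_{\mathcal B}\cap\{\zeta\le n\})\to0$ as $K\to\infty$. It therefore suffices to prove that $P(\zeta>n,\ X_n\notin\mathcal B^*)\to0$ for fixed $K$. The constants $K_1,K_2,K_3$ below depend only on $K$ and the model.

Let $m_0\le m\le n$, and let $U\subset\{\zeta>m\}$ be an event determined by $X_1,\dots,X_m$. Let $\rho$ be the smaller of $\zeta$ and the first time $i>m$ with $X_i\in\mathcal B^*$. Define
$$\mu(u)=E\Big[I_U\sum_{m\le i<\rho}I(X_i=u)\Big],\qquad y(u)=\mu(u)n^{-x_u},\qquad\delta=P(U\cap\{X_m\notin\mathcal B^*\}).$$
For $u\in\mathcal B^*$, only $i=m$ can contribute, so $y(u)\le1/n$.

Before time $\zeta$, the conditional probability of taking an open edge $uv$ from $u$ is within constant factors of $n^{-x_ug_r(u,v)}$. Thus the expected number of times it is taken on $U$, at steps $i\in[m,\rho)$, is within constant factors of $y(u)n^{x_u\theta(u,v)}$.

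Let $\emptyset\ne S\subset\mathcal B\setminus\mathcal B^*$. Every step in $[m,\rho)$, except possibly the last, either holds or follows an open edge of $\mathcal B$. Hence the number of exits from $S$ along open edges is at most the number of entrances along open edges plus $I(X_m\in S)$. Take expectations on $U$, use (4), and divide by $n^{s(S)}\ge1$. This gives
$$\min_Sy\le K_1\big(\max_{\mathcal B\setminus S}y+\delta\big).$$

List $\mathcal B$ in decreasing order of $y$, and apply this inequality to the initial segments that precede the first vertex of $\mathcal B^*$. We obtain $\max y\le K_2(1/n+\delta)$, and so
$$\sum_{u\in\mathcal B\setminus\mathcal B^*}\mu(u)\le K_3\,n^{x^*}(1/n+\delta). \tag{13}$$

On $\{\zeta>n,\ X_n\notin\mathcal B^*\}$ there are two possibilities.

1. There is no visit to $\mathcal B^*$ during $[m_0,n]$. Take $m=m_0$ and $U=\{\zeta>m_0\}$. At least $n/2$ steps of $[m,\rho)$ are then spent outside $\mathcal B^*$. By (13) and Markov's inequality, this has probability $O(n^{x^*-1})$.
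2. The last such visit occurs at a time $m<n$. Take $U=\{\zeta>m,\ X_m\in\mathcal B^*\}$, so that $\delta=0$. Then $n-m$ steps are spent outside $\mathcal B^*$, which has probability at most $K_3n^{x^*-1}/(n-m)$.

Summing over $m$ gives $P(\zeta>n,\ X_n\notin\mathcal B^*)=O(n^{x^*-1}\log n)$, which proves (c). □

**Proof of Theorem 2.2.** Clearly (i) implies (ii).

*(iii) implies (7) and (i).* By Lemma 1.1, every vertex is visited infinitely often. Fix $\eta>0$ and $\emptyset\ne S\subsetneq\mathcal V$. By (1) and Lemma 1.1, a.s.,
$$\sum R(u,v)A_{l(v)-l(u)}(N_n(u))\sim\sum R(v,u)A_{l(u)-l(v)}(N_n(v)),$$
where both sums are over adjacent pairs $u\in S$, $v\notin S$. For each large $n$, one of these pairs therefore satisfies, with $\Delta=l(v)-l(u)$,
$$R(u,v)A_\Delta(N_n(u))\le2R(v,u)A_{-\Delta}(N_n(v)).$$

Put $\psi_n=\Phi(N_n)+l$. There are only finitely many edges, so (6) gives $\psi_n(u)\le\psi_n(v)+\eta$ for that pair once $n$ is large. By (2), and since $\eta$ is arbitrary, $\max\psi_n-\min\psi_n\to0$.

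Furthermore, $n/|\mathcal V|\le\max_vN_n(v)\le n$, so $\max_v\Phi(N_n(v))=\Phi(n)+o(1)$. These two facts give (7).

If $N_n(v)/n$ stays bounded away from 0 along a subsequence, the left side of (7) tends to 0 along it. Then $v$ is a global minimizer. This proves (i).

*(ii) implies (iii).* We have (10). Let $\Phi$ be the gauge from Lemma 4.3. We claim that, for all $\Delta$ and $c$,
$$\limsup_{t\to\infty}\big[\Phi(G_{\Delta,c}(t))-\Phi(t)\big]\le-\Delta. \tag{14}$$

If $\Delta>0$, choose positive integers $j,r$ with $j/r<\Delta$. Lemma 4.2 applies to $D_r^{-j}\circ G_{\Delta,c}$, so $G_{\Delta,c}(t)\le D_r^j(t)$ eventually. By (11), the left side of (14) is at most $-j/r$.

If $\Delta\le0$, choose $j/r>-\Delta$. Lemma 4.2 applies to $G_{\Delta,c}\circ D_r^j$, so $G_{\Delta,c}(t)\le D_r^{-j}(t)$ eventually. The left side of (14) is then at most $j/r$. In both cases, letting $j/r\to|\Delta|$ proves the claim.

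Now suppose that $A_\Delta(k)\le cA_{-\Delta}(k')$, with $k$ and $k'$ large. Then $\bar A_\Delta(k)\le2c\bar A_{-\Delta}(k')$, that is, $k\le G_{-\Delta,2c}(k')$. Applying (14) with $-\Delta$ gives (6).

*The form (8).* Suppose that $a=1$ for $\Delta\le0$, so that $A_{-\Delta}(k)=k$ for $\Delta\ge0$. Assume that the rule is balanced, fix $\Delta>0$, and take $k'=\lceil A_\Delta(k)\rceil$. For large $k$,
$$A_\Delta(k)\le A_{-\Delta}(k')\le2A_\Delta(k).$$
Applying (6) to each inequality gives $\Phi(k)-\Phi(k')\to\Delta$, and (8) follows.

Conversely, (8) gives $\Phi(A_\Delta(k))=\Phi(k)-[\Delta]_++o(1)$ for every real $\Delta$. Apply $\Phi$ to the hypothesis of (6), and use $\Phi(ct)-\Phi(t)\to0$. The result is
$$\Phi(k)-[\Delta]_+\le\Phi(k')-[-\Delta]_++o(1),$$
which is the conclusion of (6). □

**Proof of Corollary 2.1.** If the ratio condition holds, then $x_u=e^{-(l(u)-\min l)/T}$ makes $x_u\alpha(l(v)-l(u))$ symmetric in $u$ and $v$. Thus (4) holds, and Theorem 2.1(a) gives the rates and universality.

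Conversely, suppose that the rule is universal. Put $\lambda(\Delta)=\log(\alpha(-\Delta)/\alpha(\Delta))$, an odd function. Since $\bar A_\Delta(t)\asymp t^{\alpha(\Delta)}$, we have $G_{\Delta,1}(t)\asymp t^{\exp(-\lambda(\Delta))}$. By Lemma 4.2, $\sum_i\lambda(\Delta_i)>0$ whenever all partial sums of the $\Delta_i$ are positive. In particular, $\lambda(1)>0$.

Let $\Delta>0$, and let $i,j$ be positive integers. If $i\Delta>j$, then $i$ steps of $\Delta$ followed by $j$ steps of $-1$ show that $i\lambda(\Delta)>j\lambda(1)$. If $i\Delta<j$, then $j$ steps of $1$ followed by $i$ steps of $-\Delta$ give the reverse inequality. Hence $\lambda(\Delta)=\Delta\lambda(1)$, and we take $T=1/\lambda(1)$. □

**Proof of Corollary 2.2.** After replacing $\omega$ by a smaller function, we may assume that it is defined and nondecreasing on $(0,\infty)$. We construct a continuous, convex, piecewise linear function $\phi$ with $\phi(z)=z$ for $z\le1$, and set
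$$\Psi(y)=\int_{-\infty}^ye^{\phi(z)}\,dz .$$
For $i=1,2,\dots$, choose the slope of $\phi$ on $[\sqrt i,\sqrt{i+1}]$ to exceed the previous slope by at least 1, and to be so large that
$$\omega\big(\Psi(\sqrt{i+1})\big)\ge i\,\Psi(\sqrt i).$$
Since $\sqrt{i+2}-\sqrt i\to0$, it follows that
$$\Psi(y-\gamma)=o\big(\omega(\Psi(y))\big)\quad\text{for every }\gamma>0. \tag{15}$$
The slopes tend to infinity, so $\Psi(y+\eta)/\Psi(y)\to\infty$ for every $\eta>0$. Hence $\Phi=\Psi^{-1}$ is a gauge.

Define
$$a(\Delta,t)=\frac{d}{dt}\Psi\big(\Phi(t)-[\Delta]_+\big)=\exp\big\{\phi(\Phi(t)-[\Delta]_+)-\phi(\Phi(t))\big\}.$$
This lies in $(0,1]$, equals 1 for $\Delta\le0$, and is nonincreasing in $\Delta$. By convexity of $\phi$, it is also nonincreasing in $t$. Comparing the sum with the integral gives
$$|A_\Delta(k)-\Psi(\Phi(k)-\Delta)|\le1\quad\text{for }\Delta>0 .$$
Thus (8) holds, and the rule is universal.

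If $l(v)-\min l=2\gamma>0$, then (7) gives $N_n(v)\le\Psi(\Phi(n)-\gamma)$ eventually. By (15), this is $o(\omega(n))$. The last assertion holds because, by (10) and Lemma 1.1, a universal rule visits every vertex infinitely often. □

## 5. Final remarks

With local clocks, each vertex cools only as fast as it is used. This removes the depth condition, and in exchange it constrains how acceptance probabilities for different increments fit together. Theorem 2.2 gives that constraint exactly.

The exclusion of $g_r=1$ from Theorem 2.1 reflects a real change of behavior. Take two vertices with $p_k(1,2)\sim c_1/k$ and $p_k(2,1)\sim c_2/k$, where $0<c_1<c_2$. Lemma 1.1 and (1) give $c_1\log N_n(1)\sim c_2\log N_n(2)$, so that
$$N_n(2)=n^{c_1/c_2+o(1)}\quad\text{a.s.}$$
Here the prefactors determine the exponent, and no formula in $g_r$ alone can hold. Theorem 2.2 has no such exclusion.

All our results are asymptotic. They do not show that a local clock first reaches the minimizer sooner than a well-tuned global schedule, and the algorithm needs a counter at each visited vertex. Remark 2.2 concerns nonincreasing schedules only. Finally, the necessity proof in Theorem 2.2 uses nonsymmetric proposals. We have not classified the rules that work for symmetric proposals alone, and we have not treated infinite graphs.
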